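# The Cost of Replacing a Soft Bias by a Hard Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The U-learnability model of Muggleton and Page equips a learner with a *soft bias*, a family of prior distributions over target concepts. PAC-learning equips it with a *hard bias*, a hypothesis language of bounded VC dimension. This paper asks whether every soft bias that permits distribution-free learning can be approximated by a hard bias, and at what cost. The answer has three parts. Firstly, if hypotheses may be partial, a replacement always exists: computation aside, a family is learnable exactly when languages of finite VC dimension approximate it to every accuracy. Secondly, the cost is exponential. A family learnable with error $O(m^{-a})$ from $m$ examples is approximated to accuracy $\epsilon$ in dimension $2^{O(\epsilon^{-1/a})}$. For every $0<a<1$, an explicit family with a polynomial-time learner attains this bound, up to the constant in the exponent. Thirdly, if hypotheses must be total, there may be no replacement at all. An explicit family is U-learnable with error $5/m$, although no total language of finite VC dimension guarantees an error below one half.

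## 1 Introduction

Muggleton and Page [14] proposed U-learnability as a model of learning in Turing-equivalent representations. The target is drawn from a prior, and the learner knows only a family to which that prior belongs. The use of a family distinguishes the model from earlier Bayesian analyses such as that of Haussler, Kearns and Schapire [10]. The use of priors distinguishes it from PAC-learning, where sample size is governed by the VC dimension of a language [6].

Nevertheless, both learnability theorems in [14] are proved by constructing languages. After $m$ examples the algorithm searches a finite set of hypotheses, fixed in advance, which holds the target with high probability. Must every U-learnable family be close to a small language in this way? If so, soft biases would offer no essential saving of examples over hard ones.

The question is most demanding when hard biases are understood generously. Long [12] and Alon, Hanneke, Holzman and Moran [1] allow hypotheses that are undefined on some examples. Such *partial* languages express margin conditions and other assumptions about data, and they are strictly stronger than total ones: some partial language of VC dimension 1 has no completion of finite VC dimension [1]. Cheung et al. [8] proved a similar result for languages that are learnable online. Bourneuf, Kiladjian and Thomassé [7] proved one for halfspaces with a margin, and Moran, Shlimovich and Yan [13] gave a direct construction from random graphs. In each of these separations the learnable problem is itself a partial language of bounded dimension. They therefore give no lower bound against partial languages.

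Our main result determines how far U-learnability extends beyond partial languages. Qualitatively, the two notions coincide (Corollary 4). Quantitatively, U-learning can be exponentially more economical, and no more than that (Theorems 3, 12 and 13). For total languages the gap is infinite (Theorem 14). This last statement is in the spirit of the separations just cited, but here the targets are total, every example distribution is allowed, and the learner is efficient with error $O(1/m)$. None of these gaps occurs for a single prior (Remark 2).

Several tools are borrowed. Collecting a learner's outputs over all labellings of one sample is a device of Benedek and Itai [4]. Our examples carry shares of a secret, in the manner of Shamir [17]; see [2] for another use of secret sharing in a learning separation. We also use hybrid arguments [9], moment bounds for limited independence [3], and leave-one-out counting [11]. As in [13], the lower bounds come from counting the labellings that a language induces on small sets.

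Section 2 defines the cost of a hard bias, and Section 3 bounds it from above. Section 4 constructs two kinds of prior, from which Section 5 derives the separations. Sections 6 and 7 give open questions and conclusions.

## 2 Soft and hard biases

### 2.1 Preliminaries for U-learning

Let $X$ be a countable domain. A *concept* is a map $f:X\to\{0,1\}$, identified with its set of positive examples. A *prior* is a probability distribution over concepts. A *learner* is a map from finite labelled samples to concepts.

A teacher draws a target $f$ from a prior $\pi$. It draws examples from a distribution $D$, independently of one another and of $f$, and labels them by $f$. The *error after $m$ examples* is the probability that the learner's hypothesis misclassifies example $m+1$.

For a non-empty family $F$ of priors, let $m_F(\epsilon)$ be the least $m$ for which some learner has error at most $\epsilon$ after $m$ examples, for all $\pi\in F$ and all $D$. Call $F$ *statistically learnable* if $m_F(\epsilon)$ is finite for every $\epsilon>0$.

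U-learnability [14] adds polynomial bounds. Examples are non-empty binary strings, and targets and hypotheses are programs with polynomial time bounds. Each prior has a parameter $n_F$. We always allow all example distributions, each with parameter 1. Then $F$ is *U-learnable* if one algorithm meets two conditions.

* **Time complexity.** Its average running time is polynomial in $M$, the sum of the target's time bound over the examples seen.
* **Correctness.** For some constants $C,a>0$, its error is below $Cm^{-a}$ whenever $m$ is at least a fixed polynomial in $n_F$, called the *delay*.

Our algorithms run in polynomial time even in the worst case. If all parameters equal 1, correctness implies $m_F(\epsilon)=O(\epsilon^{-1/a})$.

### 2.2 Preliminaries for languages

A *language* is a set $H$ of maps $X\to\{0,1,\star\}$. It is *total* if $\star$ never occurs. The value $\star$ always counts as a misclassification. A set $Y$ is *shattered* if every map $Y\to\{0,1\}$ is the restriction of a member of $H$. The *VC dimension* of $H$ is the supremum of the sizes of finite shattered sets. A *completion* of $h$ replaces each $\star$ by 0 or 1. Logarithms written $\log$ have base 2.

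We use three published facts about a language $H$ of finite VC dimension $v$.

* **Sauer's Lemma** [16]. If $H$ is total, it has at most $(N+1)^v$ restrictions to any $N$ points.
* **The Completion Bound** [1, Theorem 12]. On any $N\ge2$ points there is a set of at most $N^{c_0v\log N}$ binary functions that contains a completion of the restriction of every $h\in H$. Here $c_0$ is an absolute constant.
* **Agnostic learnability** [1, Theorem 3]. For every $\epsilon>0$ there are a sample size and a learner whose expected error, under every distribution on $X\times\{0,1\}$, is at most $\epsilon$ above the infimum of the errors of the members of $H$.

### 2.3 Definition of the cost

**Definition 1 (Cost of a hard bias).** *A language $H$ $\epsilon$-covers $F$ if, for every $\pi\in F$ and every distribution $D$ on $X$,*
$$\mathrm{app}(H,\pi,D):=\mathbb E_{f\sim\pi}\ \inf_{h\in H}\ \Pr_{x\sim D}[h(x)\ne f(x)]\ \le\ \epsilon .$$
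*Let $V^\star_F(\epsilon)$ be the least VC dimension of a language that $\epsilon$-covers $F$. Let $V_F(\epsilon)$ be the same minimum over total languages.*

The definition favours the hard bias. The language may depend on $\epsilon$, need not contain any target, and need not be computable. The approximating hypothesis is chosen with full knowledge of $f$ and $D$. Margin-based biases are included, because thresholding a real-valued class with a margin gives a partial language whose VC dimension is at most the fat-shattering dimension at that margin.

Two standard arguments show where a large cost cannot arise. The second is the conditioning argument familiar from correlation rounding [15].

**Remark 2 (Small domains and single priors).**

*(a) If $X$ is finite, then $V_F(\epsilon)\le m_F(\epsilon)\log(2|X|)$.*

*(b) Let $F=\{\pi\}$, let $0<\epsilon\le\frac12$, and let $\eta$ be the binary entropy of $\epsilon$. Then $V_F(\eta)\le m_F(\epsilon)/\eta$.*

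**Proof:** Put $m=m_F(\epsilon)$, which we may assume finite. For (a), the learner has at most $(2|X|)^m$ possible outputs, and these $\epsilon$-cover $F$.

For (b), choose points $x_1,x_2,\dots$ for as long as some point has a label whose entropy, given the labels of the earlier points, exceeds $2\eta$. Suppose $N\ge1$ points have been chosen, and let $D$ be uniform on them. By averaging, the learner has error at most $\epsilon$ for some fixed sequence of $m$ training points. Fano's inequality and concavity then bound the joint entropy of the $N$ labels by $m+N\eta$. Hence $N<m/\eta$.

When the process stops, guess each $f(x)$ by its likelier value given the $N$ chosen labels. The error at $x$ is at most half the conditional entropy, so it is at most $\eta$. At most $2^N$ hypotheses are used. □

## 3 Every learnable family has a partial hard bias

The language below records what each prior predicts with confidence after it has been conditioned on an event that is not too rare.

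**Theorem 3 (Exponential upper bound).** *If $F$ is statistically learnable and $0<\epsilon<1$, then*
$$V^\star_F(9\epsilon)\ \le\ 6\,m_F\!\left(\epsilon\,2^{-m_F(\epsilon)-3}\right).$$
*In particular, $m_F(\epsilon)=O(\epsilon^{-1/a})$ implies $V^\star_F(\epsilon)\le 2^{O(\epsilon^{-1/a})}$.*

**Proof:** Put $m=m_F(\epsilon)$ and $\delta=\epsilon2^{-m}$. For $\pi\in F$ and an event $E$ with $\pi(E)\ge\delta$, define
$$h_{\pi,E}(x)=\begin{cases}b&\text{if }b\in\{0,1\}\text{ and }\pi(f(x)=b\mid E)\ge\frac78,\\ \star&\text{if there is no such }b.\end{cases}$$
Let $H$ consist of all these hypotheses.

**Approximation.** Fix $\pi$ and $D$. By averaging, there is a fixed sequence of $m$ training points for which the learner's error, over the target and the test example, is at most $\epsilon$. The labels of these points divide the targets into at most $2^m$ cells. The cells of probability below $\delta$ have total probability at most $\epsilon$.

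For a target in any other cell $E$, use $h_{\pi,E}$. Let $\beta(E,x)$ be the conditional probability of the less likely label of $x$. The learner's prediction at $x$ is constant on $E$, so its conditional error there is at least $\beta(E,x)$. The conditional error of $h_{\pi,E}$ at $x$ is $\beta(E,x)$ if $\beta(E,x)\le\frac18$, and is 1 otherwise. In both cases it is at most $8\beta(E,x)$. Therefore $\mathrm{app}(H,\pi,D)\le\epsilon+8\epsilon$.

**Dimension.** Let $L$ be a learner with error at most $\delta/8$ after $m'=m_F(\delta/8)$ examples. Suppose $H$ shatters a set $Y$ of size $N\ge1$. Let $D$ be uniform on $Y$, and let $\mathrm{dist}$ denote the fraction of $Y$ on which two functions differ.

For each $u\in\{0,1\}^Y$, choose $\pi_u$ and $E_u$ whose hypothesis restricts to $u$. Draw $f$ from $\pi_u$ conditioned on $E_u$. Since $\pi_u(E_u)\ge\delta$, the expected distance from $L$'s output to $f$ is at most $\frac18$. The expected distance from $f$ to $u$ is also at most $\frac18$. Thus, for every $u$,
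$$\mathbb E_{S\sim D^{m'}}\ \min_{y\in\{0,1\}^{m'}}\mathrm{dist}(L(S,y),u)\le\tfrac14 .$$

Now take $u$ uniformly at random. For fixed $S$ and $y$, the quantity $1-2\,\mathrm{dist}(L(S,y),u)$ is a mean of $N$ independent uniform signs. Its moment generating function at $\lambda$ is at most $e^{\lambda^2/2N}$. Hence the expected maximum of $2^{m'}$ such means is at most $\sqrt{2m'\ln2/N}$. By the display, this must be at least $\frac12$. So $N\le8m'\ln2\le6m'$. □

**Corollary 4 (Characterisation).** *$F$ is statistically learnable if and only if $V^\star_F(\epsilon)$ is finite for every $\epsilon>0$.*

**Proof:** Theorem 3 gives one direction. For the other, take an $\epsilon$-cover of finite dimension and run its agnostic learner with excess error $\epsilon$. Averaging the guarantee over the target bounds the error by $2\epsilon$. If that learner is randomised, taking its majority prediction at most doubles the error. □

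## 4 Two kinds of prior

In the following construction, three positive examples usually reveal the prior. The exception occurs when the positive examples all lie on one *line*. Most targets are constant on any given line, so this exception is cheap on average. A language, however, must accommodate the rare targets that are complicated on a line, and must do so for all priors at once.

### 4.1 Construction

**Definition 5 (Blocks).** *Let $d\ge1$, put $\sigma=16d$, and let $k$ be a positive multiple of $\sigma$. Let $q$ be the least prime with $q\ge k^{12}$, and $p$ the least prime with $p\ge q^{16}$. Put $J=\mathbb F_q^2$. Let $K$ be the field with $p^k$ elements, with basis $e_1,\dots,e_k$ over $\mathbb F_p$.*

*The ratio of a triple $(s,s',s'')$ of distinct elements of $\mathbb F_p$ is $(s''-s)/(s'-s)$. Choose injections $\iota_1,\dots,\iota_k:J\to\mathbb F_p$ such that no ratio occurs in the images of two of them. For $j\in J^k$ put $z(j)=\sum_i\iota_i(j_i)e_i$.*

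*The block $X_{d,k}$ consists of the examples $(j,y)$ with address $j\in J^k$ and tag $y\in K$.*

The injections can be chosen greedily, one value at a time. The earlier images contain at most $kq^6$ ratios $\rho$, none equal to 0 or 1. In the equation $s''=(1-\rho)s+\rho s'$, any two of the elements determine the third. So at each step at most $q^2+3q^4\cdot kq^6<p$ values are excluded.

An example is coded as a string of length $O(k\log k)$ that begins with $d$ and $k$ in unary. Different blocks are therefore disjoint.

**Definition 6 (Keys, planes and lines).** *A secret is a list $w=(w_1,\dots,w_{k/d})$ of polynomials over $\mathbb F_q$ of degree less than $\sigma$. It has $16k$ coefficients. Reading these in groups of 16 as base-$q$ numerals codes $w$ injectively as an element $\bar w\in K$.*

*A key is a triple $\kappa=(\alpha,\beta,w)$ with $\alpha,\beta\in K$. Its plane is*
$$\Pi_\kappa=\{(j,\ \alpha+\beta z(j)+\bar w\,z(j)^p):j\in J^k\}.$$

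*A line in direction $i$ is obtained by fixing $A,B\in K$ and the coordinates $j_{-i}$ other than $j_i$. It is the set*
$$\{(j,\ A+B\,\iota_i(j_i)):j_i\in J\}.$$

**Lemma 7.**

*(a) For each $i$ and $j_{-i}$, the examples of $\Pi_\kappa$ with those coordinates form a line. If $w$ is fixed and $(\alpha,\beta)$ is uniform, the coefficients $(A,B)$ of this line are uniform on $K^2$.*

*(b) Two distinct examples lie on at most one line. If both belong to $\Pi_\kappa$, that line is contained in $\Pi_\kappa$.*

*(c) A subset of $\Pi_\kappa$ with at least three members either lies on a line or determines $\kappa$.*

**Proof:** Write $z(j)=z_0+se_i$, where $s=\iota_i(j_i)\in\mathbb F_p$. Then $z(j)^p=z_0^p+se_i^p$, so the tag equals $A+Bs$ with
$$A=\alpha+\beta z_0+\bar wz_0^p,\qquad B=\beta e_i+\bar we_i^p .$$
For fixed $w$, the map $(\alpha,\beta)\mapsto(A,B)$ is a bijection. This proves (a).

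Two distinct examples on a line determine $i$, $j_{-i}$, $A$ and $B$. Together with (a), this proves (b).

For (c), take three distinct examples of the plane, with values $z,z',z''$ of $z(j)$. These values are distinct. Put $u=z'-z$ and $u'=z''-z$. The tags give three linear equations for $(\alpha,\beta,\bar w)$, with determinant $uu'^p-u'u^p$. If this is non-zero, the equations determine $\kappa$.

Otherwise $\rho=u'/u$ satisfies $\rho^p=\rho$, so $\rho\in\mathbb F_p\setminus\{0,1\}$. In every coordinate where $u$ is non-zero, the three examples then give a triple with ratio $\rho$. By Definition 5 there is only one such coordinate, so the three examples lie on a line. Finally, if every triple of a set lies on a line, then by (b) the whole set does. □

**Definition 8 (Coordinate and threshold priors).** *Fix a key $\kappa$ and write $g_i=w_{\lceil i/d\rceil}$. Coordinate $i$ of an example is a hit if $j_i$ lies on the graph of $g_i$. The level of the example is its number of hits. For $1\le i,t\le k$ put*
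$$C_{\kappa,i}=\{x\in\Pi_\kappa:\text{coordinate }i\text{ of }x\text{ is a hit}\},\qquad T_{\kappa,t}=\{x\in\Pi_\kappa:x\text{ has level at least }t\}.$$
*The coordinate prior $\pi^C_\kappa$ is uniform on the $k$ concepts $C_{\kappa,i}$. The threshold prior $\pi^T_\kappa$ is uniform on the $k$ concepts $T_{\kappa,t}$.*

Let $\Lambda\subseteq\Pi_\kappa$ be a line in direction $i$, and identify it with $J$ through the coordinate $j_i$. Each of these concepts meets $\Lambda$ in the empty set, in all of $\Lambda$, or in the graph of $g_i$. In the last case we say that the concept *cuts* $\Lambda$. A coordinate concept cuts exactly the lines of its plane in its own direction. The concept $T_{\kappa,t}$ cuts $\Lambda$ exactly when the levels on $\Lambda$ are $t-1$ and $t$.

### 4.2 Learning

> **Input:** A labelled sample, with $P$ its set of distinct positive examples.
> **Output:** A hypothesis.
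>
> 1. If $|P|\le2$, output $P$.
> 2. If $P$ lies on no line, compute $\kappa$. For coordinate priors, output the consistent $C_{\kappa,i}$ with least $i$. For threshold priors, output the consistent $T_{\kappa,t}$ with greatest $t$.
> 3. Let $\Lambda$ be the line containing $P$. If no negative example lies on $\Lambda$, output $\Lambda$.
> 4. If $|P|<\sigma$, output $P$. Otherwise output the graph, within $\Lambda$, of the polynomial of degree less than $\sigma$ through $P$.
>
> **Figure 1:** The learner. It stops at its first output.

On a sample that no target can produce, the learner may output the empty set.

**Theorem 9 (Learning the two kinds of prior).** *The algorithm of Figure 1 runs in polynomial time, uniformly over all blocks. For every key, every example distribution and every $m\ge1$, its error is less than*
$$\frac5m\quad\text{under }\pi^T_\kappa,\qquad\qquad\frac{4+\ln k}{m}+\min\Big(\frac\sigma m,\frac1k\Big)\quad\text{under }\pi^C_\kappa .$$

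**Proof:**

**Time complexity.** Any positive example reveals $d$ and $k$, and has length at least $k$. The primes $p$ and $q$ are polynomial in $k$, so they and the injections can be found in time polynomial in $k$. An irreducible polynomial of degree $k$ over $\mathbb F_p$ can be found deterministically in time polynomial in $p$ and $k$ [18], which supplies $K$. The remaining work is linear algebra, interpolation and a search through $k$ concepts.

Each target or output is computed by a program that rejects strings outside its block and otherwise runs in time polynomial in $k$. One polynomial time bound, which we take to be at least $|x|$, serves for all these programs. Then $M$ is at least the total length of the examples, and the running time is polynomial in $M$.

**Correctness.** Fix $\kappa$, a target, and a sequence of $m+1$ examples with positive set $P$. Call an index *bad* if the algorithm, run on the other $m$ examples, stops at step 1, 3 or 4 and misclassifies the omitted example. The algorithm ignores the order of its input. By exchangeability, the probability of an error arising at these steps is the expected number of bad indices divided by $m+1$. There are four cases.

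1. *$|P|\le2$.* Only the omission of a positive example that occurs once can be bad. At most two indices are bad.
2. *$|P|\ge3$ and $P$ lies on no line.* Fix three indices whose examples are positive and lie on no line. Omitting any other index leads to step 2. At most three indices are bad.
3. *$|P|\ge3$ and $P$ lies on a line $\Lambda$ contained in the target.* Fix three indices with distinct positive examples. Omitting any other index gives the output $\Lambda$, which is correct on the whole sequence. At most three indices are bad.
4. *$|P|\ge3$ and $P$ lies on a line $\Lambda$ cut by the target.* Call the target *exceptional* for the sequence. A negative index is bad only if it is the sole negative index on $\Lambda$. A positive index is bad only if its example occurs once. If $|P|>\sigma$, no positive index is bad, since the output is then $\Lambda$ or the true graph. At most $1+\min(\sigma,|P|)$ indices are bad.

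Consider the threshold prior. If $T_{\kappa,t}$ is exceptional, all its positive examples have level exactly $t$. Thus $t$ is the greatest level among the examples of the sequence that lie in $\Pi_\kappa$, and at most one $t$ is exceptional.

At step 2 the algorithm selects the least level of its positive examples. It therefore errs on an omitted example only if that example is positive and has a strictly lower level than every other positive example. This adds at most one index. Averaged over $t$, the number of errors is at most
$$1+\frac{3(k-1)+\sigma+1}{k}<5,$$
which proves the first bound.

Now consider the coordinate prior, and let $P_i$ be the positive set of the sequence under $C_{\kappa,i}$. If this target is exceptional, $P_i$ lies on a line in direction $i$. The sets $P_i$ of exceptional targets are pairwise disjoint. To see this, suppose $x\in P_i\cap P_{i'}$ with $i\ne i'$. Every member of $P_i$ shares coordinate $i'$ with $x$, so $P_i\subseteq P_{i'}$. Two lines of different directions then share three examples, contrary to Lemma 7(b).

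The sizes of these sets therefore sum to at most $m+1$. Averaged over $i$, at most $3+\min(\sigma,(m+1)/k)$ indices are bad.

It remains to account for step 2, which outputs a consistent concept from the fixed list $C_{\kappa,1},\dots,C_{\kappa,k}$. As in [5], the probability that some concept in the list with error above $s$ is consistent is at most $ke^{-ms}$. Step 2 therefore contributes at most
$$\int_0^\infty\min(1,ke^{-ms})\,ds=\frac{1+\ln k}{m}.$$
Adding the two contributions proves the second bound. □

### 4.3 Approximation by languages

For a key $\kappa$ and $b\in\{0,1\}^k$, define a distribution $\mu_{\kappa,b}$ on $\Pi_\kappa$. Draw $s_1,\dots,s_k$ independently and uniformly from $\mathbb F_q$, and take the example whose address is given by
$$j_i=(s_i,\ g_i(s_i)+1-b_i).$$
Coordinate $i$ is a hit exactly when $b_i=1$.

For $v:J\to\{0,1\}$ and a polynomial $g$, write $v[g]=q^{-1}\sum_s v(s,g(s))$. The next lemma shows that a short list of functions on each line can hardly ever distinguish hits from misses.

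**Lemma 10.** *Suppose each line $\Lambda$ of $X_{d,k}$ is assigned a non-empty set $W_\Lambda$ of at most $q^{2d+1}$ binary functions on $\Lambda$. Fix $i$ and $b$. Draw $\kappa$ uniformly, draw $j_{-i}$ as in $\mu_{\kappa,b}$, and let $\Lambda$ be the resulting line of $\Pi_\kappa$ in direction $i$. Then*
$$\mathbb E\ \max_{v\in W_\Lambda}\big|v[g_i]-v[g_i+1]\big|\ \le\ \frac2{k^2}.$$

**Proof:** First fix $v$, with mean $\bar v$ over $J$, and let $g$ be a uniform polynomial of degree less than $\sigma$. The $q$ variables
$$\xi_s=v(s,g(s))-\mathbb E\,v(s,g(s))$$
are $\sigma$-wise independent, have mean zero, and are at most 1 in absolute value. Their sum is $q(v[g]-\bar v)$.

In the expansion of $\mathbb E(\sum_s\xi_s)^\sigma$, a term vanishes if some index occurs exactly once. Each remaining term uses at most $\sigma/2$ distinct indices, so there are at most $q^{\sigma/2}(\sigma/2)^\sigma$ such terms. Since $\sigma$ is even and $\sigma k^2\le k^3\le q^{1/4}$, Markov's inequality gives
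$$\Pr\Big[|v[g]-\bar v|>\frac1{2k^2}\Big]\le\Big(\frac{\sigma k^2}{\sqrt q}\Big)^{\sigma}\le q^{-4d}.$$
The same holds for $g+1$. Consequently, if $g_i$ were independent of $\Lambda$, the maximum in the lemma would exceed $1/k^2$ with probability at most $2q^{2d+1}q^{-4d}$.

Next we bound the dependence between $g_i$ and $\Lambda$. The line is specified by $(j_{-i},A,B)$, whose parts behave as follows.

* By Lemma 7(a), $(A,B)$ is uniform and independent of $(w,j_{-i})$.
* The coordinates that use other entries of $w$ are independent of $g_i$ and the remaining coordinates, taken together.
* Given $g_i$, each of the remaining $d-1$ coordinates is uniform on $q$ of the $q^2$ points of $J$, independently of the others.

Replace these $d-1$ coordinates by independent uniform points of $J$. This produces a law under which $g_i$ is uniform and independent of $\Lambda$. The true law of $(g_i,\Lambda)$ is pointwise at most $q^{d-1}$ times this law.

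The maximum therefore exceeds $1/k^2$ with probability at most
$$q^{d-1}\cdot2q^{2d+1}q^{-4d}=2q^{-d}\le1/k^2 .$$
It never exceeds 1, so its expectation is at most $2/k^2$. □

Let $D^C_\kappa$ be the average of $\mu_{\kappa,b}$ over all $b$. Let $D^T_\kappa$ be the average of $\mu_{\kappa,\mathbf 0}$ and $\mu_{\kappa,\mathbf 1}$, where $\mathbf 0$ and $\mathbf 1$ are the constant vectors. These distributions depend on the prior but not on the target drawn from it, as the model requires.

**Theorem 11 (Small languages fail on a block).** *There is an absolute constant $c_1>0$ such that the following hold for every block, with $\kappa$ uniform.*

*(a) Every language $H$ of VC dimension at most $c_1d/\log k$ satisfies*
$$\mathbb E_\kappa\,\mathrm{app}(H,\pi^C_\kappa,D^C_\kappa)\ge\frac12-\frac1{k^2}.$$

*(b) Every total language $H$ of VC dimension at most $d$ satisfies*
$$\mathbb E_\kappa\,\mathrm{app}(H,\pi^T_\kappa,D^T_\kappa)\ge\frac12-\frac1k.$$

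**Proof:** For (a), note that a line has $q^2$ points and that $q\le2k^{12}\le k^{13}$. Take $c_1=1/(26c_0)$. The Completion Bound then provides, for each line $\Lambda$, a set $W_\Lambda$ of at most $q^{2d}$ binary functions containing a completion of every restriction $h|_\Lambda$.

Fix the target $C_{\kappa,i}$. In the draw from $D^C_\kappa$, condition on $b_{-i}$ and $j_{-i}$, which fix a line $\Lambda$. The example is now equally likely to be a uniform point on the graph of $g_i$, labelled 1, or a uniform point on the graph of $g_i+1$, labelled 0. Completing a hypothesis cannot increase its error. So the conditional error of every $h\in H$ is at least
$$\frac12-\frac12\max_{v\in W_\Lambda}\big|v[g_i]-v[g_i+1]\big| .$$
This expression does not depend on $h$. Average it over $\kappa$, $i$, $b_{-i}$ and $j_{-i}$, and apply Lemma 10.

For (b), let $W_\Lambda$ be the set of restrictions of $H$ to $\Lambda$. By Sauer's Lemma its size is at most $(q^2+1)^d\le q^{2d+1}$. Under $D^T_\kappa$ every example has level 0 or $k$. Hence, for every $t$, the error of $h$ against $T_{\kappa,t}$ equals
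$$\tfrac12-\tfrac12\big(\mu_{\kappa,\mathbf 1}(h)-\mu_{\kappa,\mathbf 0}(h)\big).$$

Let $b^i$ consist of $i$ ones followed by zeros. The difference in parentheses is the sum over $i=1,\dots,k$ of $\mu_{\kappa,b^i}(h)-\mu_{\kappa,b^{i-1}}(h)$. Term $i$ is the average over $j_{-i}$ of $v[g_i]-v[g_i+1]$, where $v=h|_\Lambda$. By Lemma 10, its supremum over $h$ has expectation at most $2/k^2$ over $\kappa$. Summing the $k$ terms proves (b). □

Both bounds are averages over $\kappa$. They therefore also hold for a language chosen at random, independently of the key.

## 5 Results for U-learnability

**Theorem 12 (Exponential cost in the parameter).** *There is a family that is U-learnable with error bound $2/\sqrt m$ and delay $4n_F^2$, and whose subfamily $F_n$ of priors with parameter $n$ satisfies*
$$V^\star_{F_n}(1/4)=\Omega(2^n/n).$$

**Proof:** For $n\ge4$, let $F_n$ consist of all coordinate priors of the block with $k=\sigma=2^n$. Give these priors parameter $n$.

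If $m\ge4n^2$, then $(4+\ln k)/m\le2n/m\le1/\sqrt m$. Also $\min(k/m,1/k)\le1/\sqrt m$. So Theorem 9 shows that $\bigcup_nF_n$ is U-learnable with the stated bounds.

By Theorem 11(a), every language of dimension at most $c_12^{n-4}/n$ has approximation error above $\frac14$ for some prior in $F_n$ and some example distribution. □

Mixing these priors with the empty concept gives a single family, with constant parameter, that matches Theorem 3 at every small accuracy.

**Theorem 13 (The exponential bound is tight).** *For every $0<a<1$ there is a family $F$, with all parameters equal to 1, that is U-learnable with error $O(m^{-a})$ for all $m\ge1$ and satisfies*
$$\log V^\star_F(\epsilon)=\Theta(\epsilon^{-1/a})\qquad\text{as }\epsilon\to0 .$$

**Proof:** Fix a positive integer $r\ge a/(1-a)$. For each $n\ge4$, use the block with $\sigma=2^n$ and $k=2^{rn}$. For each key $\kappa$ of this block, put into $F$ the prior that draws from $\pi^C_\kappa$ with probability $n^{-a}$ and otherwise gives the empty concept.

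**Learnability.** Use the algorithm of Figure 1. It makes no error on the empty concept. By the choice of $r$,
$$\min(\sigma/m,1/k)\le(\sigma/m)^ak^{-(1-a)}\le m^{-a}.$$
Also $4+\ln k\le(r+1)n$, and $\min(1,s)\le s^a$ for all $s\ge0$. An error probability is at most 1, so Theorem 9 bounds the error by
$$n^{-a}\left[\Big(\frac{(r+1)n}{m}\Big)^a+m^{-a}\right]<(r+2)\,m^{-a}.$$

**Cost.** Theorem 3 gives the upper bound. For the lower bound, take $\epsilon$ small enough that $n=\lfloor(4\epsilon)^{-1/a}\rfloor$ is at least 4. Then $n^{-a}\ge4\epsilon$. By Theorem 11(a), any language of dimension at most $c_12^{n-4}/(rn)$ has approximation error at least $4\epsilon(\frac12-k^{-2})>\epsilon$ for some prior in $F$ and some example distribution. Hence $V^\star_F(\epsilon)>c_12^{n-4}/(rn)$. □

Our last result shows that Corollary 4 fails if hypotheses are required to be total.

**Theorem 14 (No total hard bias).** *There is a family $F$, with all parameters equal to 1, that is U-learnable with error below $5/m$ for all $m\ge1$ and satisfies $V_F(\epsilon)=\infty$ for every $\epsilon<\frac12$.*

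**Proof:** Let $F$ consist of all threshold priors of the blocks with $k=16d$, for $d\ge1$. Theorem 9 gives U-learnability. A total language of finite dimension satisfies the hypothesis of Theorem 11(b) for all large $d$. Its worst approximation error over $F$ is therefore at least $\frac12-\frac1{16d}$ for all large $d$. □

**Example 15 (Examples of bounded length).** Take a single block with $k=16d$ as the domain. Its examples have length $\ell=\Theta(k\log k)$. The threshold priors are learned to error $\frac14$ from 20 examples, whatever $\ell$ may be. By Theorem 11(b), every total language that $\frac14$-covers them has dimension $\Omega(\ell/\log\ell)$. By Remark 2(a), no family learnable to this error from 20 examples of length $\ell$ requires dimension above $O(\ell)$.

## 6 Directions for Further Research

Three quantitative and computational questions remain. Theorem 13 does not cover the endpoint $a=1$, where Theorem 3 gives the upper bound $2^{O(1/\epsilon)}$. Example 15 leaves a factor of $\log\ell$ undetermined. Finally, Theorem 3 bounds only the dimension of its language, and provides no efficient way to search it.

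The last point matters because of Remark 2(a). The examples in Theorem 12 have length exponential in the parameter, and the remark shows that this is unavoidable. When examples have polynomial length, a language of polynomial dimension always exists. Any superpolynomial advantage of a soft bias in that regime must be computational.

## 7 Conclusion

For distribution-free learning, a single U-learnable prior can be exchanged for a total language of polynomial dimension. A family of priors behaves differently. It may admit no useful total language of finite dimension. It always admits a partial one, but the dimension required can be exponential in the number of examples that the U-learner needs. Allowing a family of priors in place of a single prior is thus what makes U-learnability statistically stronger than learning with a language bias.
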